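# On Automatic Bayesian Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** For each of finitely many Hölder–Zygmund balls of densities on $[0,1]$, bounded away from zero, let a prior on the ball be given whose posterior contracts at the minimax $L_2$-rate. We determine what a mixture of these priors is guaranteed to achieve. Suppose that priors and weights do not depend on the sample size $n$, that the true density has regularity $\beta$, and that the lowest regularity in the list is $\alpha<\beta$. Then the worst-case rate of the posterior is exactly $n^{-\alpha(4\beta+1)/((4\alpha+1)(2\beta+1))}$, strictly between the two minimax rates. The worst-case root mean square error of the posterior mean is the geometric mean of this rate and the minimax rate for $\beta$, attained along a subsequence. We also characterize the $n$-dependent weights that make every such mixture adaptive. If instead the priors depend on $n$, mixing with fixed weights can degrade the uniform rate on the largest ball to its square root, and no further.

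**Key words:** Posterior distribution, adaptation, model averaging, posterior mean, model weights, lower bounds.

**Mathematics Subject Classifications (2020):** 62G07, 62G20, 62C10.

## 1. INTRODUCTION AND RESULTS

Let $X_1,\ldots,X_n$ be a random sample from a density $p_0$ on the unit interval. If $p_0$ has regularity $\alpha$, the minimax rate of estimation is $\epsilon_{n,\alpha}=n^{-\alpha/(2\alpha+1)}$, and suitable posteriors contract at this rate (Ghosal, Ghosh and van der Vaart (2000)). If $\alpha$ is unknown, the Bayesian recipe is to take a good prior for every $\alpha$ and to put a prior on $\alpha$. In this paper we ask how much adaptation the recipe provides by itself, when nothing is assumed about the priors except that each is good for its own model.

Ghosal, Lember and van der Vaart (2003) studied the recipe for log spline priors. They obtained adaptation up to a factor $\sqrt{\log n}$, and conjectured that its removal needs other priors, or weights that vary with $n$. Xing (2008) reports that the factor can be dropped for these particular priors. Other positive results are due to Belitser and Ghosal (2003), Huang (2004), and Lember and van der Vaart (2007). The general theorem of Ghosal, Lember and van der Vaart (2008) includes a condition, their (2.4), that compares the priors with each other near $p_0$. Later work has designed priors specifically for adaptation; see Hoffmann, Rousseau and Schmidt-Hieber (2015), Gao and Zhou (2016), and Agapiou, Castillo and Egels (2026). To our knowledge it has remained open what follows from optimality of the individual priors alone.

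Fix a finite set $A\subset(0,\infty)$ with at least two elements and smallest element $\alpha_1$, an integer $q>\max A$, and a constant $M>1$. Let $\mathcal P_0$ be the set of continuous densities on $[0,1]$ with $1/M\le p\le M$. With $\Delta_h^q$ the $q$th difference, put, for $\alpha>0$,

$$|f|_\alpha=\sup_{0\le x<x+qh\le1}\frac{|\Delta_h^qf(x)|}{h^\alpha},\qquad \mathcal P_\alpha=\{p\in\mathcal P_0:|p|_\alpha\le M\}.$$

These are Hölder balls for noninteger $\alpha$ and Zygmund balls for integer $\alpha$. They are convex and compact, and decrease with $\alpha$. We write $\mathcal Q_\alpha=\{1+\theta(p-1):p\in\mathcal P_\alpha\}$ for a smaller concentric ball, where $\theta>0$ is a constant fixed in Section 2.

Let $\|\cdot\|$ be the $L_2$-norm. Priors $\Pi_n$ *have rate $\epsilon_n$ on $\mathcal P$* if

$$\lim_{L\to\infty}\limsup_{n\to\infty}\sup_{p_0\in\mathcal P}\mathrm E_0\Pi_n\big(p:\|p-p_0\|>L\epsilon_n\mid X_1,\ldots,X_n\big)=0 .$$

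We call a prior $\Pi_\alpha$ *optimal* if it does not depend on $n$, is concentrated on $\mathcal P_\alpha$, and has rate $\epsilon_{n,\alpha}$ on $\mathcal P_\alpha$. Such priors exist (Lemma 9). Given optimal priors and fixed positive weights $\lambda_\alpha$ with sum one, consider

$$\Pi=\sum_{\alpha\in A}\lambda_\alpha\Pi_\alpha. \tag{1}$$

Its behaviour is governed by

$$\delta_{n,\alpha,\beta}=n^{-\frac{\alpha(4\beta+1)}{(4\alpha+1)(2\beta+1)}},\qquad \delta_{n,\beta}=\delta_{n,\alpha_1,\beta}.$$

For $\beta>\alpha_1$ we have $\epsilon_{n,\beta}\ll\delta_{n,\beta}\ll\epsilon_{n,\alpha_1}$, and both gaps are powers of $n$.

**THEOREM 1.** *Let $\beta\in A$ with $\beta>\alpha_1$, and fix the weights.*

(i) *For any optimal priors, the mixture (1) has rate $\delta_{n,\beta}$ on $\mathcal P_\beta$.*

(ii) *For any optimal priors there exist $p_0\in\mathcal P_\beta$, a probability measure $\nu$ on $\mathcal P_{\alpha_1}$ and $c>0$ such that, for every $\eta\in(0,1)$, the prior $(1-\eta)\Pi_{\alpha_1}+\eta\nu$ is optimal and, when it replaces $\Pi_{\alpha_1}$ in (1),*

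$$\mathrm E_0\Pi\big(p:\|p-p_0\|\le c\,\delta_{n,\beta}\mid X_1,\ldots,X_n\big)\to0. \tag{2}$$

(iii) *There exist optimal priors and $c>0$ such that (2) holds for every $p_0\in\mathcal Q_\beta$ that belongs to no smoother model in the list.*

Thus some adaptation is automatic, but full adaptation is not. However well the priors are chosen, an arbitrarily small change in one of them, which leaves it optimal, makes the rate exactly $\delta_{n,\beta}$. By (iii) with $\beta=\max A$, the failure can occur on a whole ball of true densities and at all large $n$.

One might hope that the Bayes estimator $\hat p_n=\int p\,d\Pi(p\mid X_1,\ldots,X_n)$ adapts even when the posterior does not. Its risk averaged over the sample sizes up to $n$ is indeed of the minimax order, by Lemma 8 and the chain rule argument of Barron (1987); see also Yang (2000). At a single sample size a third rate appears.

**THEOREM 2.** *Let $\beta\in A$ with $\beta>\alpha_1$, and fix the weights. For any optimal priors,*

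$$\sup_{p_0\in\mathcal P_\beta}\mathrm E_0\|\hat p_n-p_0\|^2=O(\epsilon_{n,\beta}\,\delta_{n,\beta}).$$

*Moreover, there exist $p_0\in\mathcal P_\beta$ and a probability measure $\nu$ on $\mathcal P_{\alpha_1}$ such that, for every $\eta\in(0,1)$, replacing $\Pi_{\alpha_1}$ by the optimal prior $(1-\eta)\Pi_{\alpha_1}+\eta\nu$ gives*

$$\limsup_{n\to\infty}\frac{\mathrm E_0\|\hat p_n-p_0\|^2}{\epsilon_{n,\beta}\,\delta_{n,\beta}}>0 .$$

For instance, let $A=\{1,2\}$ and $\beta=2$. The rough prior alone guarantees the rate $n^{-1/3}$. The mixture guarantees $n^{-9/25}$ for the posterior and $n^{-19/50}$ for its mean. The minimax rate is $n^{-2/5}$.

The upper bound in Theorem 2 comes from an inequality that involves neither smoothness, entropy nor tests. Write $\mathrm{KL}(p_0,p)=\int p_0\log(p_0/p)$ and $\chi^2(p_0,p)=\int(p_0-p)^2/p$.

**THEOREM 3.** *Let $\Pi$ be a prior on a set of densities on an arbitrary sample space, such that $p_0\le Dp$ for every $p$ in this set. If $\Pi(p:\mathrm{KL}(p_0,p)\le\epsilon^2)\ge e^{-n\epsilon^2}$, then*

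$$\mathrm E_0\chi^2(p_0,\hat p_{n-1})\le3\epsilon\sqrt{V_n}+2D\epsilon^2,$$

*where $V_n=\mathrm E_0\int\chi^2(p_0,p)\,d\Pi(p\mid X_1,\ldots,X_n)\le D$.*

*The resulting order $\epsilon$ cannot be improved. For every $\beta>0$ there exist a prior on $\mathcal P_0$ and $p_0\in\mathcal P_0$ that satisfy the hypotheses for all $n$ with $\epsilon$ a multiple of $\epsilon_{n,\beta}$, while $\limsup_n\mathrm E_0\chi^2(p_0,\hat p_n)/\epsilon_{n,\beta}>0$.*

So, for bounded likelihood ratios, Kullback–Leibler support alone makes the Bayes estimator consistent, without averaging over sample sizes. A prior mass rate $\epsilon_n$ gives it the rate $\sqrt{\epsilon_n}$ in Hellinger distance.

Next let the weights vary with $n$. Call positive weights $\lambda_{n,\alpha}$ *universal* if, for any optimal priors and every $\beta\in A$, the mixtures $\sum_\alpha\lambda_{n,\alpha}\Pi_\alpha$ have rate $\epsilon_{n,\beta}$ on $\mathcal P_\beta$.

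**THEOREM 4.** *The weights are universal if and only if, for all $\alpha<\beta$ in $A$,*

$$\frac{\log(\lambda_{n,\beta}/\lambda_{n,\alpha})}{n\epsilon_{n,\beta}^2}\to\infty\qquad\text{and}\qquad\log\frac{\lambda_{n,\beta}}{\lambda_{n,\alpha}}=O(n\epsilon_{n,\alpha}^2). \tag{3}$$

The weights $\lambda_{n,\alpha}\propto\exp(-Cn\epsilon_{n,\alpha}^2)$ of Lember and van der Vaart (2007) satisfy (3), and under prior mass conditions the sufficiency is essentially known. The new part is necessity: for arbitrary optimal priors an exponential penalty on the rough models cannot be avoided.

The logarithmic factor in the bound of Ghosal, Lember and van der Vaart (2003) has a different origin. Their priors depend on $n$, and the factor comes from models that are too smooth. Our last theorem gives the largest possible size of this effect.

**THEOREM 5.** *Fix the weights. For every $\alpha\in A$ let $\Pi_{n,\alpha}$ be priors on $\mathcal P_\alpha$, possibly depending on $n$, with rate $\epsilon_{n,\alpha}$ on $\mathcal P_\alpha$. Then $\sum_\alpha\lambda_\alpha\Pi_{n,\alpha}$ has rate $\sqrt{\epsilon_{n,\alpha_1}}$ on $\mathcal P_{\alpha_1}$. For a suitable choice of such priors it has no rate of smaller order on $\mathcal P_{\alpha_1}$.*

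Our lower bounds are worst-case statements. They do not assert that a prior in common use, or the log spline prior in particular, fails to adapt.

The proofs use several known ideas. Oscillating densities whose mixture imitates $p_0$ appear in the testing bounds of Ingster (1987) and the inconsistency example of Barron, Schervish and Wasserman (1999). The rate $\delta_{n,\alpha,\beta}$ is a separation rate for tests with error $\exp(-n\epsilon_{n,\beta}^2)$; Diakonikolas et al. (2018) study such tests for discrete distributions. Lemma 8 iterates the lower bound argument used by Castillo (2008). Lemma 10 is a redundancy bound in the manner of Rissanen (1984), and Lemma 13 uses the random coding of Wyner (1975). Theorem 3 combines a change of measure with the leave-one-out identity in Gelfand and Dey (1994).

Sections 2 and 3 contain the proofs. We put $J_{n,\alpha}=n\epsilon_{n,\alpha}^2=\epsilon_{n,\alpha}^{-1/\alpha}$ and often suppress $n$. The signs $\lesssim$ and $\asymp$ hide constants that do not depend on $n$ or on the resolution $K$ used below, and the constants $c,C$ may change between arguments. "With high probability" means with $P_0^n$-probability tending to one. The closed $L_2$-ball is $B(p,r)$. For a finite measure $\Lambda$ on densities we set

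$$Z_n(\Lambda)=\int\prod_{i=1}^n\frac p{p_0}(X_i)\,d\Lambda(p),$$

so that the posterior mass of a set $S$ is $Z_n(\Pi|_S)/Z_n(\Pi)$, with $\Pi|_S$ the restriction of $\Pi$ to $S$.

## 2. AUXILIARY LEMMAS

We use three standard facts for $0<\alpha<q$; see DeVore and Lorentz (1993) and Giné and Nickl (2016, Chapter 4).

- A continuous $f$ is uniformly within $C|f|_\alpha|I|^\alpha$ of a polynomial of degree less than $q$ on any interval $I$ (Whitney's theorem).
- The set $\mathcal P_\alpha$ is bounded in the classical Hölder space $C^{\alpha'}$ for noninteger $\alpha'<\alpha$.
- Every subset of $\mathcal P_\alpha$ contains an $\epsilon$-net for itself of at most $\exp(C\epsilon^{-1/\alpha})$ points.

For $p,p'\in\mathcal P_0$ we have $\|p-p'\|\le M$ and

$$\frac{\|p-p'\|^2}M\le\chi^2(p,p')\le M\|p-p'\|^2,\qquad \mathrm{KL}(p,p')\le\chi^2(p,p'),\qquad\int\sqrt{pp'}\le e^{-\|p-p'\|^2/(8M)}. \tag{4}$$

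**LEMMA 6.** *Let $\Lambda$ be a finite measure on $\mathcal P_0$, let $p_0\in\mathcal P_0$ and $r,t>0$. Each of the inequalities*

$$\Lambda(B(p_0,r))\,e^{-Mnr^2-t}\le Z_n(\Lambda)\le e^t\Lambda(\mathcal P_0)$$

*fails with probability at most $e^{-t}$.*

*Proof.* We have $\mathrm E_0Z_n(\Lambda)=\Lambda(\mathcal P_0)$. If $\Lambda'$ is the normalized restriction of $\Lambda$ to the ball, Jensen's inequality and (4) give $\mathrm E_0Z_n(\Lambda')^{-1}\le(1+Mr^2)^n$. Apply Markov's inequality to both. ∎

The next lemma shows that a posterior on $\mathcal P_\alpha$ benefits from large prior mass even beyond the rate given by the entropy of $\mathcal P_\alpha$.

**LEMMA 7.** *Let $\alpha\in A$, let $\Pi$ be a prior on $\mathcal P_\alpha$ and $p_0\in\mathcal P_\alpha$. If $s\ge1\vee\log n$ and $\Pi(B(p_0,\sqrt{s/n}))\ge e^{-s}$, then, with a constant depending only on $\alpha,q,M$,*

$$\mathrm E_0\int\|p-p_0\|^2\,d\Pi(p\mid X_1,\ldots,X_n)\lesssim\Big(\frac s{n^2}\Big)^{2\alpha/(4\alpha+1)}+\frac sn .$$

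*Proof.* Denote the right side by $r^2$ and put $t=(M+4)s$. We may assume $t\le n$, as the bound is otherwise trivial. Split $[0,1]$ into $K$ equal cells $I_j$, where $K\asymp(n^2/t)^{1/(4\alpha+1)}$ is a multiple of $q$. Then $K^{-2\alpha}\asymp\sqrt{Kt}/n\lesssim r^2$.

For $p\in\mathcal P_\alpha$ let $f=p-p_0$, and let $f_K$ be the step function of its cell averages. A polynomial of degree less than $q$ with mean zero on $q$ consecutive cells has $q$ zeros and hence vanishes. By scaling, on a block of $q$ cells the norm of a polynomial of this degree is bounded by a multiple of the norm of its cell averages. Whitney's theorem on each block now gives

$$\|f\|\lesssim\|f_K\|+K^{-\alpha}. \tag{5}$$

Let $N_j$ be the number of observations in $I_j$, let $a_j=nP_0(I_j)$, and set

$$U=\frac K{n^2}\sum_j\big((N_j-a_j)^2-N_j\big).$$

With $\phi(x,y)=\sum_j(1_{I_j}(x)-a_j/n)(1_{I_j}(y)-a_j/n)$, the sum equals

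$$\sum_{i\ne i'}\phi(X_i,X_{i'})+\sum_i\big(\phi(X_i,X_i)-1\big).$$

Under $P_0$ the kernel $\phi$ is degenerate with second moment at most $M/K$, and $|\phi(x,x)-1|\lesssim1/K$. Hence $\mathrm E_0|U|\lesssim\sqrt K/n\lesssim r^2$.

To bound $U$ from below under $P$, first let the $N_j$ be independent Poisson variables with means $b_j=nP(I_j)$. With $d_j=b_j-a_j$ and $Y_j=(N_j-b_j)^2-N_j$,

$$\frac{n^2}KU=\sum_jd_j^2+2\sum_jd_j(N_j-b_j)+\sum_jY_j,\qquad\sum_jd_j^2=\frac{n^2}K\|f_K\|^2 .$$

Here $\mathrm EY_j=0$, $\mathrm EY_j^2=2b_j^2$, and $Y_j+2b_j=(N_j-b_j-1)^2+N_j-1\ge0$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we get $\mathrm Ee^{-zY_j}\le e^{3z^2b_j^2}$ for $z\ge0$. As $\sum_jb_j^2\le Mn^2/K$, it follows that $\sum_jY_j\ge-n\sqrt{12Mt/K}$ except with probability $e^{-t}$.

For the linear term take $z=K/(8Mn)$. Since $b_j,|d_j|\le Mn/K$, the Poisson generating function gives

$$\mathrm E\exp\Big(-2z\sum_jd_j(N_j-b_j)\Big)\le\exp\Big(4z^2\sum_jd_j^2b_j\Big)\le\exp\Big(\frac z2\sum_jd_j^2\Big).$$

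Altogether, except with probability $2e^{-t}$,

$$U\ge\tfrac12\|f_K\|^2-8Mt/n-\sqrt{12MKt}/n .$$

Conditioning on $\sum_jN_j=n$, which has probability at least $1/(3\sqrt n)$, returns us to the sample from $P$. By (5), for large $C$ the event $E_p=\{\|p-p_0\|^2>C(|U|+r^2)\}$ therefore satisfies $P^n(E_p)\le6\sqrt ne^{-t}$ for all $p\in\mathcal P_\alpha$.

By Lemma 6, $Z_n(\Pi)\ge e^{-(M+2)s}$ except with probability $e^{-s}$. Fubini's theorem yields

$$\mathrm E_0\int1_{E_p}\,d\Pi(p\mid X_1,\ldots,X_n)\le e^{-s}+6\sqrt n\,e^{(M+2)s-t}\lesssim1/n .$$

The risk is thus at most $C(\mathrm E_0|U|+r^2)+O(1/n)\lesssim r^2$. ∎

**LEMMA 8.** *Let $\alpha\in A$.*

(i) *If priors $\Pi_n$ on $\mathcal P_\alpha$ have rate $\epsilon_{n,\alpha}$ on $\mathcal P_\alpha$, there exist $L\ge M$ and $C$ such that, for all $n$ and $p_0\in\mathcal P_\alpha$,*

$$\Pi_n(B(p_0,L\epsilon_{n,\alpha}))\ge e^{-CJ_{n,\alpha}}\,\Pi_n(B(p_0,2L\epsilon_{n,\alpha})).$$

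(ii) *A fixed prior $\Pi$ on $\mathcal P_\alpha$ is optimal if and only if, for some $C$, $\Pi(B(p_0,\epsilon))\ge\exp(-C\epsilon^{-1/\alpha})$ for all $p_0\in\mathcal P_\alpha$ and $0<\epsilon\le1$.*

*Proof.* (i) As $\mathcal P_\alpha$ is bounded, there is $L\ge M$ such that the expected posterior mass outside $S=B(p_0,L\epsilon_\alpha)$ is at most $1/8$ for all $n$ and $p_0$. Then $Z_n(\Pi_n|_S)\ge Z_n(\Pi_n)/2$ with probability at least $3/4$. By Lemma 6 with $t=2$, on an event of positive probability,

$$e^2\Pi_n(S)\ge Z_n(\Pi_n|_S)\ge\tfrac12\Pi_n(B(p_0,2L\epsilon_\alpha))\,e^{-4ML^2J_\alpha-2}.$$

(ii) Let $\Pi$ be optimal. We have $\epsilon_{n,\alpha}\le2\epsilon_{2n,\alpha}$ and $B(p_0,L\epsilon_{1,\alpha})\supset\mathcal P_\alpha$. Iterating (i) over $n=2,4,\ldots,2^k$ and summing a geometric series gives $\Pi(B(p_0,L\epsilon_{2^k,\alpha}))\ge\exp(-C'J_{2^k,\alpha})$. This implies the bound. The converse is Lemma 7 with $s$ a large multiple of $J_\alpha$. ∎

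In particular, mixing an optimal prior with any other fixed prior on $\mathcal P_\alpha$ preserves optimality.

We turn to the constructions. Fix a nonzero $C^\infty$ function $\psi$ supported in $(0,1)$, with $|\psi|\le1$ and $\psi(1-y)=-\psi(y)$, and orthogonal to the polynomials of degree less than $q$. A multiple of a high odd derivative of a symmetric bump will do. For $\sigma\in\{-1,1\}^K$ put $g_\sigma(y)=\sum_{j=1}^K\sigma_j\psi(Ky-j+1)$. Then, using Whitney's theorem for the last bound,

$$\|g_\sigma\|=\|\psi\|,\qquad|\Delta_h^qg_\sigma|\lesssim1\wedge(Kh)^q,\qquad\Big|\int fg_\sigma\Big|\lesssim|f|_\alpha K^{-\alpha}. \tag{6}$$

Hence there is $a_0\in(0,1)$ such that $p+a_0K^{-\alpha}g_\sigma\in\mathcal P_\alpha$ whenever $\alpha\in A$ and $p\in(1+\mathcal P_\alpha)/2$. If $p,p'\in\mathcal Q_\alpha$, the inner product of $p+a_0K^{-\alpha}g_\sigma-p'$ with $g_\sigma$ is at least $(a_0\|\psi\|^2-C\theta)K^{-\alpha}$. We fix $\theta\le1/2$ so small that

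$$\mathrm{dist}(p+a_0K^{-\alpha}g_\sigma,\mathcal Q_\alpha)\gtrsim K^{-\alpha},\qquad p\in\mathcal Q_\alpha. \tag{7}$$

Similarly, for small $r$ and $K=\lceil r^{-1/\alpha}\rceil$, the density $p_{\alpha,r}=1+a_0K^{-\alpha}g_{(1,\ldots,1)}\in\mathcal P_\alpha$ satisfies, for a constant $c_0>0$,

$$\|p_{\alpha,r}-1\|\le r,\qquad\mathrm{dist}(p_{\alpha,r},\mathcal P_\gamma)>c_0r\quad\text{for all }\gamma\in A,\ \gamma>\alpha. \tag{8}$$

For the same reason $1+\theta(p_{\alpha,r}-1)\in\mathcal Q_\alpha$ lies in no smoother model if $r$ is small.

The next two lemmas provide small marginal likelihoods, first by choosing the prior and then by choosing the true density.

**LEMMA 9.** *For every $\alpha\in A$ and $L>0$ there is an optimal prior $\Pi_\alpha$ such that $Z_n(\Pi_\alpha)\le e^{-LJ_\alpha}$ with high probability, for every $p_0\in\mathcal Q_\alpha$.*

*Proof.* For large $k$ let $T_k$ be a $2^{-k}$-net in $\{p\in\mathcal P_\alpha:\mathrm{dist}(p,\mathcal Q_\alpha)\ge2^{-k}\}$, with at most $\exp(C_12^{k/\alpha})$ points. By (7), it is a $C2^{-k}$-net of all of $\mathcal P_\alpha$. Give each point of each $T_k$ mass proportional to $\exp(-2H2^{k/\alpha})$, where $H>C_1+1$. The resulting prior is optimal by Lemma 8. Subadditivity of the square root and (4) give

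$$\mathrm E_0\sqrt{Z_n(\Pi_\alpha)}\lesssim\sum_k\exp\Big(-(H-C_1)2^{k/\alpha}-\frac{n4^{-k}}{8M}\Big).$$

For each $k$, either $n4^{-k}/(8M)\ge LJ_\alpha$ or $2^{k/\alpha}\ge(8ML)^{-1/(2\alpha)}J_\alpha$. So the sum is $O(e^{-LJ_\alpha})$ if $H$ is large. Apply Markov's inequality. ∎

**LEMMA 10.** *For every prior $\Pi$ on $\mathcal P_0$ and $\beta\in A$ there exist $p_0\in\mathcal Q_\beta$ and $c>0$ such that $Z_n(\Pi)\le e^{-cJ_\beta}$ with high probability.*

*Proof.* Let $\mu$ be the law of $1+a\sum_{l\ge0}2^{-l\beta}g_{\sigma_l}$, where the $\sigma_l\in\{-1,1\}^{2^l}$ are independent and uniform. By (6), $\mu$ is concentrated on $\mathcal Q_\beta$ for small $a$.

Draw $p,p'$ independently from $\mu$, take $l$ with $2^l\le J_\beta<2^{l+1}$, and condition on everything except the signs of $p$ at level $l$. The contributions of the $2^l$ cells to $\|p-p'\|^2$ are then independent. In each cell at least one sign makes the contribution at least $a^2\|\psi\|^22^{-l(2\beta+1)}\ge a^2\|\psi\|^2/n$. By (4), for some $c>0$,

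$$\iint\Big(\int\sqrt{pp'}\Big)^n\,d\mu(p)\,d\mu(p')\le e^{-4cJ_\beta}.$$

With $m_n$ the marginal density of the sample under $\Pi$, the Cauchy–Schwarz inequality gives

$$\int\mathrm E_0\sqrt{Z_n(\Pi)}\,d\mu(p_0)=\int\sqrt{m_n(x)}\int\prod_{i=1}^n\sqrt{p_0(x_i)}\,d\mu(p_0)\,dx\le e^{-2cJ_\beta}.$$

Multiplying by $e^{cJ_\beta}$ and summing over $n$ shows that $e^{cJ_\beta}\mathrm E_0\sqrt{Z_n(\Pi)}\to0$ for $\mu$-almost every $p_0$. ∎

In the rest of this section $\beta\in A$ and $0\le\alpha<\beta$, and we abbreviate $J=J_{n,\beta}$, $\epsilon=\epsilon_{n,\beta}$ and $\delta=\delta_{n,\alpha,\beta}=(J/n^2)^{\alpha/(4\alpha+1)}$. For $p_1\in\mathcal Q_\beta$ with distribution function $F_1$, let $\nu_{K,p_1}$ be the uniform distribution on the densities

$$p_\sigma=p_1\,(1+u\,g_\sigma\circ F_1),\qquad\sigma\in\{-1,1\}^K,\qquad u=aK^{-\alpha},$$

where $a\in(0,1/2]$ is a small constant.

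**LEMMA 11.** *For small $a$ the following hold, uniformly in $p_0,p_1\in\mathcal Q_\beta$.*

(i) *Every $p_\sigma$ belongs to $\mathcal P_\alpha$, and there are $c_1,K_0>0$ such that $\mathrm{dist}(p_\sigma,\mathcal P_\beta)\ge c_1K^{-\alpha}$ for $K\ge K_0$.*

(ii) *There is a constant $C_2$ such that, whenever $y=n^2K^{-4\alpha-1}\to\infty$, with high probability*

$$Z_n(\nu_{K,p_1})\ge\exp\big(-C_2(y+n\|p_1-p_0\|^2)\big).$$

*Proof.* (i) Take a noninteger $\alpha'\in(\alpha,\beta)$. By the chain and product rules, $p_1\cdot(g_\sigma\circ F_1)$ has $C^{\alpha'}$-norm $O(K^{\alpha'})$. Its $q$th differences are thus bounded by a multiple of $1\wedge(Kh)^{\alpha'}\le(Kh)^\alpha$. This gives $p_\sigma\in\mathcal P_\alpha$ for small $a$. For $p\in\mathcal P_\beta$ the functions $f=(p/p_1)\circ F_1^{-1}$ are uniformly bounded in $C^{\alpha'}$. The distance bound follows because, by (6),

$$\int(p_\sigma-p)\,(g_\sigma\circ F_1)=\int(1+ug_\sigma-f)g_\sigma=u\|\psi\|^2+O(K^{-\alpha'}).$$

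(ii) Let $N_j$ count the observations in the cell $F_1^{-1}[(j-1)/K,j/K)$, and for $X_i$ in this cell put $Y_i=\psi(KF_1(X_i)-j+1)$. Then $Z_n(\nu_{K,p_1})=G\prod_i(p_1/p_0)(X_i)$, where

$$G=\prod_jG_j,\qquad G_j=\tfrac12\prod_{i\text{ in cell }j}(1+uY_i)+\tfrac12\prod_{i\text{ in cell }j}(1-uY_i).$$

Under $P_1$, given the cells of the observations, the $Y_i$ are independent, identically distributed and symmetric. Put $z=N_ju^2$. Conditionally, $G_j$ has mean one and second moment at most $\cosh z$. Also $G_j\ge(1-u^2)^{N_j/2}\ge e^{-z}$. From $1/G_j=2-G_j+(G_j-1)^2/G_j$, the conditional mean of $1/G_j$ is at most

$$1+e^z(\cosh z-1)\le e^{2z^2}.$$

Since $G_j=1$ for $N_j\le1$, the conditional mean of $1/G$ is at most $\exp(4u^4S)$, where $S=\sum_jN_j(N_j-1)$.

Under $P_0$ every cell has probability at most $M^2/K$. So $S$ has mean at most $M^2n^2/K$ and variance $O(n^2/K+n^3/K^2)$, and the event $E=\{S\le2M^2n^2/K\}$ has high probability. By the Cauchy–Schwarz inequality under $P_1^n$ and (4),

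$$\big(\mathrm E_0G^{-1/2}1_E\big)^2\le(1+\chi^2(p_0,p_1))^n\,\mathrm E_1G^{-1}1_E\le\exp(Mn\|p_1-p_0\|^2+M^2y).$$

Markov's inequality now bounds $G$ from below. Lemma 6 with $t=y$, applied to the point mass at $p_1$, bounds the other factor. ∎

For a constant $\tau>0$ put $K_n=\lceil(n^2/(\tau J))^{1/(4\alpha+1)}\rceil$, and let $\rho=(4\alpha+1)/(4\beta+1)$. Because $n^2/J=J^{4\beta+1}$,

$$n^2K_n^{-4\alpha-1}\sim\tau J,\qquad K_n^{-\alpha}\asymp\delta,\qquad K_n^\rho\asymp J. \tag{9}$$

**LEMMA 12.** (i) *For every $p_0\in\mathcal Q_\beta$ and $c>0$ there is a prior $\nu$ on $\mathcal P_\alpha$ with $Z_n(\nu)\ge e^{-cJ}$ with high probability.*

(ii) *There are a prior $\nu$ on $\mathcal P_\alpha$ and a constant $C_3$ such that $Z_n(\nu)\ge e^{-C_3J}$ with high probability, for every $p_0\in\mathcal Q_\beta$.*

*In both cases, for every $L$ there is $c'>0$ such that $\nu(p:\mathrm{dist}(p,\mathcal P_\beta)\le c'\delta)\le e^{-LJ}$ for large $n$.*

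*Proof.* Let $\nu=\sum_{K\ge K_0}w_K\nu_K$, with $w_K\propto\exp(-bK^\rho)$.

For (i) take $\nu_K=\nu_{K,p_0}$. Choose $\tau$ with $C_2\tau<c/2$, and then $b>0$ with $bK_n^\rho\le cJ/4$ for all $n$. By Lemma 11 the term $K=K_n$ gives the bound.

For (ii) take $\tau=b=1$. Let $\nu_K$ be the average of $\nu_{K,p_1}$ over $p_1$ in a $K^{-\rho\beta}$-net of $\mathcal Q_\beta$ with at most $\exp(CK^\rho)$ points. For $K=K_n$ some net point satisfies $n\|p_1-p_0\|^2\lesssim J$, and its component has weight at least $e^{-CJ}$. Apply Lemma 11 to this component.

For the last assertion, only values $K$ with $c_1K^{-\alpha}\le c'\delta$ contribute. If $\alpha=0$ there are none for small $c'$. If $\alpha>0$ they satisfy $K^\rho\ge(c_1/c')^{\rho/\alpha}J$, so their total weight is at most a multiple of $\exp(-b(c_1/c')^{\rho/\alpha}J/2)$. ∎

The final lemma thins out $\nu_{K,p_0}$, so that it imitates $p_0$ at sample size $n$ but is exposed soon afterwards.

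**LEMMA 13.** *Let $p_0\in\mathcal Q_\beta$ and $0<c\le1$. For large $n$ there exist finitely supported priors $\omega_n$ on $\mathcal P_\alpha\setminus\{p_0\}$ and integers $n'\in(n,2n]$, with $n'-n\lesssim n\epsilon/\delta$, such that with high probability*

$$Z_n(\omega_n)\ge\tfrac12e^{-cJ},\qquad Z_{n'}(\omega_n)\le e^{-J}.$$

*Proof.* Take $p_1=p_0$ and $K=K_n$, with $\tau$ so small that $Z_n(\nu_{K,p_0})\ge e^{-cJ}$ with high probability. Then $u\asymp\delta$. Put $\kappa=\epsilon/u$, so that $\kappa\to0$ and $J=n\kappa^2u^2$.

The function $\ell_\sigma=\log(p_\sigma/p_0)$ is bounded in absolute value by $2u$. By the symmetry of $\psi$, its mean under $P_\sigma$ is the same number $I=\int_0^1(1+u\psi)\log(1+u\psi)\ge c_2u^2$ for all $\sigma$. Hoeffding's lemma gives

$$P_\sigma e^{\pm\kappa(\ell_\sigma-I)}\le e^{2\kappa^2u^2}. \tag{10}$$

Let $R_\sigma=\prod_{i\le n}(p_\sigma/p_0)(X_i)$, $T=\exp(nI+4J/\kappa)$ and $\tilde R_\sigma=R_\sigma1\{R_\sigma\le T\}$. By (10),

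$$\mathrm E_0(R_\sigma-\tilde R_\sigma)=P_\sigma^n(R_\sigma>T)\le e^{-2J}.$$

Draw $N=\lceil Te^{4J}\rceil$ densities independently from $\nu_{K,p_0}$, and let $\omega_n$ be their empirical measure. The expectation, over data and draws, of $\big(\int\tilde R_\sigma\,d(\omega_n-\nu_{K,p_0})\big)^2$ is at most $T/N\le e^{-4J}$. We can therefore fix the draws so that

$$\mathrm E_0\big(Z_n(\nu_{K,p_0})-Z_n(\omega_n)\big)^+\le2e^{-2J}.$$

The first assertion follows by Markov's inequality.

Next take $n'=n+\lceil11\kappa n/c_2\rceil$. For large $n$ we have $n'\le2n$ and $\kappa\log N\le\kappa nI+5J$. Subadditivity of $x\mapsto x^{1-\kappa}$ and (10) give

$$\mathrm E_0Z_{n'}(\omega_n)^{1-\kappa}\le N^\kappa\exp(-n'\kappa I+2n'\kappa^2u^2)\le\exp\big(9J-(n'-n)\kappa I\big)\le e^{-2J}.$$

Markov's inequality gives the second assertion. ∎

## 3. PROOFS OF MAIN RESULTS

*Proof of Theorem 1.* Write $J=J_\beta$.

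(i) The mixture is concentrated on $\mathcal P_{\alpha_1}$. By Lemma 8 it gives mass at least $\lambda_\beta e^{-CJ}$ to $B(p_0,\epsilon_\beta)$, for every $p_0\in\mathcal P_\beta$. Lemma 7 with $s$ a large multiple of $J$ gives

$$\sup_{p_0\in\mathcal P_\beta}\mathrm E_0\int\|p-p_0\|^2\,d\Pi(p\mid X_1,\ldots,X_n)\lesssim\delta_{n,\beta}^2, \tag{11}$$

which implies the assertion.

(ii) Let $\Pi$ be the original mixture. By Lemma 10 there are $p_0\in\mathcal Q_\beta$ and $c>0$ with $Z_n(\Pi)\le e^{-2cJ}$ with high probability. Take $\nu$ from Lemma 12(i) for this $p_0$ and $c$, with $\alpha=\alpha_1$. The modified prior is optimal by Lemma 8, and the new mixture $\Pi'$ satisfies

$$\eta\lambda_{\alpha_1}\nu\le\Pi'\le\Pi+\nu. \tag{12}$$

Choose $c'$ so that $S=B(p_0,c'\delta_{n,\beta})$ has $\nu(S)\le e^{-3cJ}$ for large $n$. By Lemma 6, with high probability

$$\frac{Z_n(\Pi'|_S)}{Z_n(\Pi')}\le\frac{Z_n(\Pi)+Z_n(\nu|_S)}{\eta\lambda_{\alpha_1}Z_n(\nu)}\le\frac{2e^{-cJ}}{\eta\lambda_{\alpha_1}}\to0 .$$

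(iii) For later use we allow any $\alpha<\beta$ in $A$, and any weights such that, for some $L$ and along a subsequence,

$$\lambda_{n,\gamma}\le\lambda_{n,\alpha}e^{LJ}\qquad\text{for all }\gamma\le\beta. \tag{13}$$

Take $\nu$ and $C_3$ from Lemma 12(ii). For all $\gamma\in A$ take the priors $\Pi_\gamma$ of Lemma 9 with constant $L+C_3+1$, and in the mixture replace $\Pi_\alpha$ by the optimal prior $(\Pi_\alpha+\nu)/2$.

Let $p_0\in\mathcal Q_\beta$ lie in no smoother model, and choose $c'$, independently of $p_0$, so that $S=B(p_0,c'\delta_{n,\alpha,\beta})$ has $\nu(S)\le e^{-(C_3+2)J}$ for large $n$. With high probability the denominator of the posterior mass of $S$ is at least $\lambda_{n,\alpha}e^{-C_3J}/2$. The smoother models are closed, so they do not meet $S$ for large $n$. Since $\mathcal Q_\beta\subset\mathcal Q_\gamma$ and $J_\gamma\ge J$ for $\gamma\le\beta$, each remaining $\Pi_\gamma$ contributes at most $\lambda_{n,\alpha}e^{-(C_3+1)J}$ to the numerator, with high probability. The same holds for $\nu$, by Lemma 6.

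Thus the posterior mass of $S$ tends to zero along the subsequence. Fixed weights satisfy (13) for all $n$ with $\alpha=\alpha_1$, which proves (iii). ∎

*Proof of Theorem 2.* By Lemma 8 and (4), the hypothesis of Theorem 3 holds at sample size $n+1$, with $D=M^2$ and $\epsilon$ a multiple of $\epsilon_\beta$, uniformly in $p_0\in\mathcal P_\beta$. By (11), $V_{n+1}\lesssim\delta_{n,\beta}^2$. The upper bound therefore follows from the inequality of Theorem 3, which is proved independently below.

For the lower bound, Lemma 10 gives $p_0\in\mathcal Q_\beta$ and $c\le1/4$ such that the original mixture satisfies $Z_n(\Pi)\le e^{-4cJ_\beta}$ with high probability. Take $\omega_n$ and $n'$ from Lemma 13, with $\alpha=\alpha_1$. Put $\nu=\sum_kw_k\omega_{n_k}$, where $w_k=1/n_k$ for $k\ge2$ and $w_1$ is the remaining mass. Choose $n_k$ inductively, increasing so fast that $\sum_{l>k}w_l\le e^{-n_k}$ and, with probability at least $1-1/k$,

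$$\max_{l<k}Z_{n_k'}(\omega_{n_l})\le\exp(-J_{n_k,\beta}).$$

This is possible because, by (4), $Z_m(\omega)$ decreases exponentially in $m$ for a fixed finitely supported $\omega$ that does not charge $p_0$, whereas $J_{m,\beta}=o(m)$.

Let $\Pi'$ be the new mixture, $n=n_k$ and $J=J_{n,\beta}$. By (12) and Lemmas 6 and 13, with probability tending to one as $k\to\infty$,

$$Z_n(\Pi')\ge\frac{\eta\lambda_{\alpha_1}}{2n}e^{-cJ}\ge e^{-2cJ},\qquad Z_{n'}(\Pi')\le e^{-4cJ}+2e^{-J}\le e^{-3cJ}.$$

On this event the variable

$$W=\log\frac{Z_n(\Pi')}{Z_{n'}(\Pi')}=\sum_{m=n}^{n'-1}\log\frac{p_0}{\hat p_m}(X_{m+1})$$

is at least $cJ$. Also $\mathrm E_0W^-\le\mathrm E_0e^{-W}=1$. Hence, for large $k$,

$$\sum_{m=n}^{n'-1}\mathrm E_0\mathrm{KL}(p_0,\hat p_m)=\mathrm E_0W\ge cJ/2 .$$

The sum has $O(n\epsilon_{n,\beta}/\delta_{n,\beta})$ terms. By (4), some $m\in[n,2n)$ therefore satisfies $\mathrm E_0\|\hat p_m-p_0\|^2\gtrsim\epsilon_{n,\beta}\delta_{n,\beta}\ge\epsilon_{m,\beta}\delta_{m,\beta}$. ∎

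*Proof of Theorem 3.* Consider two laws of $(p,X_1,\ldots,X_n)$. Under $Q$ the sample comes from $p_0$ and $p$ from the posterior. Under $Q'$ the density $p$ comes from the prior and the sample from $p$. The conditional law of $p$ given the sample is the same under both. Hence

$$\mathrm{KL}(Q,Q')=-\mathrm E_0\log Z_n(\Pi)\le2n\epsilon^2,$$

by restricting $\Pi$ to the Kullback–Leibler ball and applying Jensen's inequality.

Put $f_p=p_0/p-1$. Under $P$ this function has mean zero and variance $\chi^2(p_0,p)\le D$. Since $e^x\le1+x+x^2$ for $x\le1$, we have, for $0<z\le1/D$,

$$\mathrm E_{Q'}\exp\Big(z\sum_{i=1}^nf_p(X_i)-nz^2\chi^2(p_0,p)\Big)\le1 .$$

Apply the inequality $\mathrm E_QY\le\mathrm{KL}(Q,Q')+\log\mathrm E_{Q'}e^Y$ to the bounded variable in the exponent. As $Q$ is symmetric in the observations, this gives

$$\mathrm E_Qf_p(X_n)\le zV_n+2\epsilon^2/z .$$

Bayes' formula shows that $\int p(X_n)^{-1}\,d\Pi(p\mid X_1,\ldots,X_n)=1/\hat p_{n-1}(X_n)$. The left side therefore equals

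$$\mathrm E_0\frac{p_0}{\hat p_{n-1}}(X_n)-1=\mathrm E_0\chi^2(p_0,\hat p_{n-1}).$$

The choice $z=\min(1/D,\epsilon\sqrt{2/V_n})$ proves the inequality.

For sharpness, choose $A$ and $q$ so that $\beta\in A$, and let $\Pi$ be an optimal prior on $\mathcal P_\beta$. Repeat the lower bound argument of Theorem 2 with $\Pi'=(\Pi+\nu)/2$, using Lemma 13 with $\alpha=0$, so that $\delta=1$. The prior $\Pi'$ satisfies the hypotheses by Lemma 8 and (4), and its risk at $p_0$ exceeds a multiple of $\epsilon_{n,\beta}$ infinitely often. ∎

*Proof of Theorem 4.* Assume (3), and let $p_0\in\mathcal P_\beta$. Split the mixture into $\Lambda^+=\sum_{\gamma\ge\beta}\lambda_{n,\gamma}\Pi_\gamma$ and the remainder $\Lambda^-$. By the second condition in (3) and Lemma 8, the normalization of $\Lambda^+$ is a prior on $\mathcal P_\beta$ with mass at least $e^{-CJ_\beta}$ on $B(p_0,\epsilon_\beta)$. By Lemma 7 it has rate $\epsilon_\beta$. By Lemma 6, except with probability $2e^{-J_\beta}$,

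$$\frac{Z_n(\Lambda^-)}{Z_n(\Lambda^+)}\le e^{CJ_\beta}\sum_{\gamma<\beta}\frac{\lambda_{n,\gamma}}{\lambda_{n,\beta}} .$$

This tends to zero by the first condition in (3). All bounds are uniform in $p_0$, so the weights are universal.

Suppose the first condition in (3) fails for some $\alpha<\beta$. Then $\lambda_{n,\beta}\le\lambda_{n,\alpha}e^{LJ_\beta}$ along a subsequence, for some $L>0$. Passing to a further subsequence and changing $\alpha$, we may assume that $\alpha$ has the largest weight among the levels below $\beta$. Then (13) holds. The proof of Theorem 1(iii) gives optimal priors for which the rate on $\mathcal P_\beta$ is not $\epsilon_\beta$, since $\delta_{n,\alpha,\beta}/\epsilon_{n,\beta}\to\infty$. A suitable $p_0$ exists by the remark after (8).

Finally, suppose the first condition holds for all pairs, but the second fails for some $\alpha<\beta$. The weights are then eventually increasing in the level. Along a subsequence we can choose $r\to0$ with $r/\epsilon_\alpha\to\infty$ and $nr^2=o(\log(\lambda_{n,\beta}/\lambda_{n,\alpha}))$. Take any optimal priors, and let $p_0=p_{\alpha,r}$.

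Since $B(p_0,2r)\supset B(1,r)$, Lemmas 6 and 8 bound the denominator of the posterior from below by $\lambda_{n,\beta}e^{-Cnr^2}$, with high probability. By (8), only levels $\gamma\le\alpha$ charge $B(p_0,c_0r)$. The numerator for this ball is thus at most $|A|\lambda_{n,\alpha}e^{nr^2}$ with high probability. The ratio tends to zero, so the mixture does not have rate $\epsilon_\alpha$ on $\mathcal P_\alpha$. ∎

*Proof of Theorem 5.* Write $\alpha=\alpha_1$, $\epsilon=\epsilon_\alpha$ and $J=J_\alpha$, and take $L$ from Lemma 8(i). By the entropy bound, some ball $B(p',L\epsilon)$ with $p'\in\mathcal P_\alpha$ has $\Pi_{n,\alpha}$-mass at least $e^{-CJ}$. Any $p_0\in\mathcal P_\alpha$ can be reached from $p'$ along a segment in $O(1/\epsilon)$ steps of length at most $L\epsilon$. By Lemma 8(i), each step reduces the mass of the ball by at most a factor $e^{CJ}$. Hence

$$\Pi_{n,\alpha}(B(p_0,L\epsilon))\ge e^{-C'n\epsilon}.$$

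Apply Lemma 7 to the mixture, with $s$ a large multiple of $n\epsilon$. As $s\ge J$, the term $s/n$ dominates, which gives the rate $\sqrt\epsilon$.

For the lower bound use fixed optimal priors at the levels above $\alpha$. Fix $p_1\in\mathcal P_\alpha$ with $d=\|p_1-1\|>0$. Let $\Pi_{n,\alpha}$ give mass $w(p)\propto\exp(-n\epsilon\|p-p_1\|)$ to the points of an $\epsilon$-net of $\mathcal P_\alpha$ of size at most $e^{CJ}$.

We first check that these priors have rate $\epsilon$. Let $p_*$ be a net point nearest to $p_0\in\mathcal P_\alpha$. Then $w(p)/w(p_*)\le\exp(n\epsilon\|p-p_0\|+J)$. For the set $S$ of net points outside $B(p_0,L\epsilon)$, with $L$ large, (4) gives

$$\mathrm E_0\sqrt{\frac{Z_n(\Pi_{n,\alpha}|_S)}{w(p_*)}}\le\sum_{p\in S}\exp\Big(\frac{n\epsilon\|p-p_0\|+J}2-\frac{n\|p-p_0\|^2}{8M}\Big)\le e^{-cL^2J}.$$

By Lemma 6, $Z_n(\Pi_{n,\alpha})\ge w(p_*)e^{-(M+1)J}$ except with probability $e^{-J}$. Thus the posterior mass of $S$ tends to zero, uniformly in $p_0$.

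Now take $p_0=p_{\alpha,r}$ with $r=\eta\sqrt\epsilon$. As in the preceding proof, a smoother model makes the denominator of the mixture posterior at least $e^{-C\eta^2n\epsilon}$ with high probability, where $C$ does not depend on $\eta$. By (8), only $\Pi_{n,\alpha}$ charges $B(p_0,c_0r)$. For large $n$ this ball is at distance at least $d/2$ from $p_1$, so its prior mass is at most

$$e^{CJ+J-n\epsilon d/2}\le e^{-n\epsilon d/4}.$$

For small $\eta$, Lemma 6 shows that its posterior mass tends to zero. This excludes every rate of smaller order than $\sqrt\epsilon$. ∎

## REFERENCES

1. Agapiou, S., Castillo, I., Egels, P. (2026). Leveraging tails for adaptation. arXiv:2606.20480.
2. Barron, A.R. (1987). Are Bayes rules consistent in information? In *Open Problems in Communication and Computation*, 85–91. Springer, New York.
3. Barron, A., Schervish, M.J., Wasserman, L. (1999). The consistency of posterior distributions in nonparametric problems. *Annals of Statistics* **27**, 536–561.
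4. Belitser, E., Ghosal, S. (2003). Adaptive Bayesian inference on the mean of an infinite-dimensional normal distribution. *Annals of Statistics* **31**, 536–559.
5. Castillo, I. (2008). Lower bounds for posterior rates with Gaussian process priors. *Electronic Journal of Statistics* **2**, 1281–1299.
6. DeVore, R.A., Lorentz, G.G. (1993). *Constructive Approximation*. Springer, Berlin.
7. Diakonikolas, I., Gouleakis, T., Peebles, J., Price, E. (2018). Sample-optimal identity testing with high probability. *Proceedings of ICALP 2018*.
8. Gao, C., Zhou, H.H. (2016). Rate exact Bayesian adaptation with modified block priors. *Annals of Statistics* **44**, 318–345.
9. Gelfand, A.E., Dey, D.K. (1994). Bayesian model choice: asymptotics and exact calculations. *Journal of the Royal Statistical Society B* **56**, 501–514.
10. Ghosal, S., Ghosh, J.K., van der Vaart, A.W. (2000). Convergence rates of posterior distributions. *Annals of Statistics* **28**, 500–531.
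11. Ghosal, S., Lember, J., van der Vaart, A.W. (2003). On Bayesian adaptation. *Acta Applicandae Mathematicae* **79**, 165–175.
12. Ghosal, S., Lember, J., van der Vaart, A.W. (2008). Nonparametric Bayesian model selection and averaging. *Electronic Journal of Statistics* **2**, 63–89.
13. Giné, E., Nickl, R. (2016). *Mathematical Foundations of Infinite-Dimensional Statistical Models*. Cambridge University Press.
14. Hoffmann, M., Rousseau, J., Schmidt-Hieber, J. (2015). On adaptive posterior concentration rates. *Annals of Statistics* **43**, 2259–2295.
15. Huang, T.-M. (2004). Convergence rates for posterior distributions and adaptive estimation. *Annals of Statistics* **32**, 1556–1593.
16. Ingster, Yu.I. (1987). Minimax testing of nonparametric hypotheses on a distribution density in the $L_p$ metrics. *Theory of Probability and its Applications* **31**, 333–337.
17. Lember, J., van der Vaart, A.W. (2007). On universal Bayesian adaptation. *Statistics and Decisions* **25**, 127–152.
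18. Rissanen, J. (1984). Universal coding, information, prediction, and estimation. *IEEE Transactions on Information Theory* **30**, 629–636.
19. Wyner, A.D. (1975). The common information of two dependent random variables. *IEEE Transactions on Information Theory* **21**, 163–179.
20. Xing, Y. (2008). On adaptive Bayesian inference. *Electronic Journal of Statistics* **2**, 848–862.
21. Yang, Y. (2000). Mixing strategies for density estimation. *Annals of Statistics* **28**, 75–87.
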